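# The Price of Full Autonomy in Event-Triggered Interactive Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies how many times a robot must consult a human over its entire lifetime. The robot faces an unlimited sequence of convex tasks with $m\ge2$ bounded objectives. It must solve every task to within $\epsilon$ of the optimum of a fixed, unknown human cost that is monotone, Lipschitz and continuously differentiable. The robot decides when to ask, and the human returns the exact gradient of her cost at an outcome attained in the current task. We design triggers with memory under which the total number of queries is finite, and we prove lower bounds for all policies. For fixed $m$, the optimal worst-case total is of order $\epsilon^{-m/2}$ for convex costs with a known curvature bound, $\epsilon^{-(m+1)/2}$ up to a polylogarithmic factor for convex costs, and $\epsilon^{-(3m+2)/4}$ for quasiconvex costs. Computation and motion are not counted.**

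## I. Introduction

A robot with several conflicting objectives needs someone to tell it which compromise is best. Weights fixed in advance make the robot autonomous, but may serve its user poorly when circumstances change. Asking the user produces the right compromise, but takes her time. Ong and Cortés [1] reduce this burden by letting the robot decide when to ask. The human has an implicit cost function, and the robot requests its gradient at the current outcome only when a triggering condition is met.

That work presents complete independence from the human as a common final aim of autonomy, and regards its loss as the drawback of interactive methods. We ask whether the loss must be permanent. A robot performs many tasks for the same person and can remember her answers. Can it guarantee a nearly optimal outcome on every task, forever, with finitely many questions in total? If so, how many does it need?

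Two features of the model in [1] make this different from approximating an unknown function. The human evaluates only outcomes that the robot attains, so the tasks limit what can be asked. She also does not watch the robot, so it must recognize by itself when its memory is insufficient. We show that finitely many questions suffice, and that these features change the exponent in their number.

**Literature review.** Interactive methods based on trade-off information go back to [2] and are surveyed in [3]. The event-triggered designs in [1], [4] treat one task and use a known smoothness constant. Cutting-plane methods [5] and recent comparison-based methods [6], [7] also treat one task. Repeating any of them gives a bound that grows with the number of tasks. For changing feasible sets, [8] bounds the regret of recommendations when the hidden cost is linear. Nonlinear preferences are studied in revealed preference theory [9], including learning from random samples [10].

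The requirement to either be correct or ask is that of "knows what it knows" learning [11], and our counting problems resemble the eluder dimension [12]. Classical results describe a Lipschitz convex function of $m$ variables to accuracy $\epsilon$ with $O(\epsilon^{-m/2})$ bits [13]. They do not say how many observations certify such a description when the observation sites are imposed. We know of no earlier determination of the lifetime number of queries for the nonlinear classes considered here. Technical ideas from other work are credited where they are used.

**Statement of Contributions.** We consider a fixed monotone Lipschitz cost, exact answers, convex tasks, and a fixed number $m\ge2$ of objectives. Our first contribution is a family of triggers with memory. The number of queries they generate is bounded independently of the number of tasks and of the robot's state dimension.

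Our second contribution is a set of lower bounds for all policies, including randomized ones. They show that the optimal exponent of $1/\epsilon$ is $m/2$ for smooth convex costs, $(m+1)/2$ for convex costs, and $(3m+2)/4$ for quasiconvex costs. The first case is elementary. The second is tight up to a polylogarithmic factor, and the other two up to constants.

Our third contribution shows that fewer answers suffice if the human watches every task or, for convex costs, if she evaluates hypothetical outcomes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $\mathbf e_l$ for the coordinate vectors, and $s_+=\max\{s,0\}$. We let
$$\mathcal Y=[0,1]^m,\qquad W=\{w\in\mathbb R^m: w\ge0,\ \|w\|_1\le1\}.$$
For a differentiable convex $\phi$, we let
$$D_\phi(y',y)=\phi(y')-\phi(y)-\langle\nabla\phi(y),y'-y\rangle\ge0.$$
A function is quasiconvex if its sublevel sets are convex. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $m$. The accuracies $\epsilon$ and $\delta$ are always below a threshold that depends only on $m$.

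## II. Problem statement

The human has a continuously differentiable cost $c:\mathbb R^m\to\mathbb R$ with $\nabla c(y)\in W\setminus\{0\}$ for all $y$. Thus $c$ is nondecreasing in each objective and 1-Lipschitz for $\|\cdot\|_\infty$. We consider three classes $\mathcal S\subset\mathcal C\subset\mathcal Q$ of such costs:

- $\mathcal S$ contains the convex costs with 1-Lipschitz gradient.
- $\mathcal C$ contains all convex costs.
- $\mathcal Q$ contains all quasiconvex costs, which represent convex preferences.

A *task* consists of a nonempty compact convex set $X\subset\mathbb R^n$ and a continuous map $f:X\to\mathcal Y$ with convex components. The dimension $n$ may vary between tasks. A state $x\in X$ is *$\epsilon$-optimal* if
$$c(f(x))\le\min_{x'\in X}c(f(x'))+\epsilon .$$

Tasks arrive one at a time, without end. The robot knows the current task and the class of $c$, and remembers all earlier answers. It may *query* the human at any $x\in X$ and receive $\nabla c(f(x))$. It must then deliver an $\epsilon$-optimal state, on which it receives no feedback.

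For a class $\mathcal F$, let $N(\mathcal F,\epsilon)$ be the least number such that some policy does this with at most $N(\mathcal F,\epsilon)$ queries in total, for every $c\in\mathcal F$ and every sequence of tasks.

**Theorem 2.1 (Price of Full Autonomy):** *For every $m\ge2$ and all sufficiently small $\epsilon$,*
$$N(\mathcal S,\epsilon)\asymp\epsilon^{-m/2},$$
$$\epsilon^{-(m+1)/2}\lesssim N(\mathcal C,\epsilon)\lesssim\epsilon^{-(m+1)/2}\log^{(m-1)/2}(1/\epsilon),$$
$$N(\mathcal Q,\epsilon)\asymp\epsilon^{-(3m+2)/4}.$$
*The upper bounds are attained by deterministic policies, and the policy for $\mathcal Q$ uses only the directions of the gradients. The lower bounds also hold, in expectation, for randomized policies that know the task sequence in advance and succeed on each task with probability at least $2/3$.*

Section III proves the upper bounds and Section IV the lower bounds.

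## III. Trigger Design with Memory

We first identify what the robot must know at an outcome in order to do without the human. A weight $w\in W$ is *$\delta$-valid at $y$* if
$$c(y)\le c(y')+\delta+\langle w,y-y'\rangle_+\qquad\text{for all }y'\in\mathcal Y. \tag{1}$$
For each $y'$, this condition on $w$ is either vacuous or linear. Hence the $\delta$-valid weights at $y$ form a convex set. Moreover, a weight that is $\delta$-valid at $y$ is $3\delta$-valid at every point within $\|\cdot\|_\infty$-distance $\delta$ of $y$.

The *memory* is the list of queried outcomes $y_i$ and answers $g_i=\nabla c(y_i)$. A *trigger of accuracy $\delta$* uses the memory to declare some outcomes *trusted*, and supplies a $\delta$-valid weight at each of them. Its *length* is the supremum, over costs in the class, of the number of successive queries that can be made at outcomes untrusted when queried.

**Proposition 3.1 (From Triggers to Policies):** *If $\mathcal F$ admits a trigger of accuracy $\delta$ and finite length $N$, then $N(\mathcal F,3\delta)\le N$.*

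*Proof:* Given the memory, choose finitely many trusted points $p_j$ so that every trusted point is within $\|\cdot\|_\infty$-distance $\delta/2$ of one of them. Let $w_j$ be their weights. Define
$$b_j(y)=(\delta-\|y-p_j\|_\infty)_+,\qquad b_0(y)=\Big(\frac\delta2-\sum_{j\ge1}b_j(y)\Big)_+,$$
set $w_0=\mathbf 1/m$, and let $w(y)=\sum_{j\ge0}b_j(y)w_j/\sum_{j\ge0}b_j(y)$. This is a continuous map into $W$. At a trusted $y$ we have $b_0(y)=0$, so $w(y)$ is $3\delta$-valid.

By Kakutani's fixed point theorem, the current task has a state
$$\hat x\in\arg\min_{x\in X}\langle w(f(\hat x)),f(x)\rangle. \tag{2}$$
Indeed, the right-hand side is nonempty and convex, and has closed graph as a function of $\hat x$.

If $f(\hat x)$ is trusted, then (1) and (2) show that $\hat x$ is $3\delta$-optimal, and the robot delivers it. Otherwise the robot queries at $\hat x$, updates its memory, and repeats. Every query is at an untrusted outcome, so there are at most $N$ in total. ∎

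For differentiable $f$ with Jacobian $J_f$, condition (2) says that $\hat x$ is a rest point of $\dot x=-J_f(x)^Tw(f(x))$, projected onto $X$. These are the dynamics of [1], with remembered weights in place of the latest answer. When a curvature bound is known, a distance test is enough.

**Proposition 3.2 (Trigger for Smooth Costs):** *For $\mathcal S$, trust $y$ if $\|y-y_i\|^2\le2\delta$ for some $i$, and use the weight $g_i$. This trigger has accuracy $\delta$ and length $O(\delta^{-m/2})$.*

*Proof:* Smoothness and then convexity give
$$c(y)\le c(y_i)+\langle g_i,y-y_i\rangle+\delta\le c(y')+\langle g_i,y-y'\rangle+\delta .$$
The queried points are $\sqrt{2\delta}$-separated in $\mathcal Y$. ∎

Without a curvature bound, the cost may bend sharply just beyond the explored region. The next result limits how often that region can be extended. It builds on Dudley's device of displacing points along their normals [14].

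**Lemma 3.3 (Number of Extensions):** *Let $1\le d\le m$ and $0<\sqrt\alpha\le\rho\le1$. Let $\phi:\mathbb R^d\to\mathbb R$ be convex and differentiable, with $\|\nabla\phi\|\le1$. Suppose that $y_1,\dots,y_N\in[-1,1]^d$ and vectors $v_k$ with $\|v_k\|\le\rho$ satisfy*
$$D_\phi(y_i,y_k)\ge\langle v_k,y_i-y_k\rangle+\alpha\qquad\text{for all }i<k. \tag{3}$$
*Then $N\lesssim\rho\,\alpha^{-(d+1)/2}$.*

*Proof:* Fix $r\in\{\rho,\rho/2,\rho/4,\dots\}$ and consider only the indices with $r/2<\max\{\|v_k\|,\sqrt\alpha\}\le r$. Define
$$T_k=\{y_k+\nabla\phi(y_k)+sv_k+\xi:\ \tfrac12\le s\le1,\ \|\xi\|\le\tfrac12\sqrt\alpha\}.$$
These tubes lie in $[-4,4]^d$, and each has volume $\gtrsim r\alpha^{(d-1)/2}$.

Let $h_i(z)=\phi(y_i)+\frac12\|y_i-z\|^2$. For $z\in T_k$ with parameters $s,\xi$,
$$h_i(z)-h_k(z)=D_\phi(y_i,y_k)-\langle sv_k+\xi,y_i-y_k\rangle+\tfrac12\|y_i-y_k\|^2 .$$
For every $i$, this is at least $-\frac12\|sv_k+\xi\|^2\ge-2r^2$. For $i<k$, condition (3) and $D_\phi\ge0$ show that it is at least $s\alpha-\frac12\|\xi\|^2\ge\alpha/4$.

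If $z$ lies in the tubes with indices $k_1<\dots<k_p$, it follows that
$$(p-1)\alpha/4\le h_{k_1}(z)-h_{k_p}(z)\le2r^2 .$$
Thus $p\le9r^2/\alpha$. Comparing volumes, the number of indices under consideration is $\lesssim r\alpha^{-(d+1)/2}$. Summing over $r$ completes the proof. ∎

Condition (3) involves function values, which the human does not provide. Her answers reveal only
$$S(y',y)=\langle\nabla c(y')-\nabla c(y),y'-y\rangle,$$
and this can exceed $D_c(y',y)$ by an arbitrarily large factor. The next lemma bounds $S$ using a different convex function, which is needed only in the analysis.

We use the following result of Bubeck and Eldan [15]: a centered real random variable $Z$ with a log-concave density satisfies
$$|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}. \tag{4}$$

**Lemma 3.4 (Gradient Differences and Values):** *Let $c\in\mathcal C$, $J=\lceil\log_2(6m/\delta)\rceil$ and $K=192mJ$. There is a differentiable convex $\phi:\mathbb R^m\to\mathbb R$, with $\|\nabla\phi\|\le1$, such that*
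$$K D_\phi(y',y)\ge S(y',y)-\delta/2\qquad\text{for all }y,y'\in\mathcal Y.$$

*Proof:* Let $\mathcal Y'=[-1,2]^m$ and $c^*(w)=\max_{y\in\mathcal Y'}\{\langle w,y\rangle-c(y)\}$. For $\tau>0$, define the smooth convex function
$$\phi_\tau(y)=\tau\log\int_W e^{(\langle w,y\rangle-c^*(w))/\tau}\,dw .$$
Let $\pi_y$ be the log-concave probability density on $W$ proportional to the integrand. Its mean is $\nabla\phi_\tau(y)$, so $\|\nabla\phi_\tau\|\le1$.

We first show that this mean is an approximate subgradient of $c$, by an estimate familiar from simulated annealing [16]. Fix $y\in\mathcal Y'$. The function $E(w)=c(y)+c^*(w)-\langle w,y\rangle$ is convex and nonnegative, and vanishes at $g=\nabla c(y)$. Therefore
$$\tau^{-m}\int_We^{-E(w)/\tau}dw=\int_{(W-g)/\tau}e^{-E(g+\tau x)/\tau}dx$$
is nonincreasing in $\tau$: the domain shrinks and the integrand does not increase. Taking the logarithmic derivative gives $\mathbb E_{\pi_y}E\le m\tau$. For $y''\in\mathcal Y'$, averaging the inequality $c(y'')\ge\langle w,y''\rangle-c^*(w)$ over $\pi_y$ now gives
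$$c(y'')\ge c(y)+\langle\nabla\phi_\tau(y),y''-y\rangle-m\tau. \tag{5}$$

Next, let $y,y'\in\mathcal Y$ satisfy $S=S(y',y)\ge\delta/2$. Since $S\le2$, there is $\tau\in\{2^{-1},\dots,2^{-J}\}$ with $S/(6m)<\tau\le S/(3m)$. Put $h=y'-y$ and $\Lambda(s)=\phi_\tau(y+sh)/\tau$. By (5) and convexity of $c$,
$$\tau\Lambda'(2)\ge c(y+2h)-c(y')-m\tau\ge\langle\nabla c(y'),h\rangle-m\tau,$$
$$\tau\Lambda'(-1)\le c(y)-c(y-h)+m\tau\le\langle\nabla c(y),h\rangle+m\tau .$$
Hence $\Lambda'(2)-\Lambda'(-1)\ge S/\tau-2m\ge2$, so $\Lambda''\ge2/3$ somewhere in $[-1,2]$.

The numbers $\Lambda''(s)$ and $\Lambda'''(s)$ are the variance and third central moment of $\langle w,h\rangle/\tau$ under $\pi_{y+sh}$. Marginals of log-concave densities are log-concave, so (4) shows that $(\Lambda'')^{-1/2}$ is 1-Lipschitz. On $[0,1]$ it is therefore at most $\sqrt{3/2}+2<4$. Consequently,
$$D_{\phi_\tau}(y',y)=\tau\int_0^1(1-s)\Lambda''(s)\,ds\ge\frac\tau{32}\ge\frac S{192m}.$$
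The function $\phi=J^{-1}\sum_{j=1}^J\phi_{2^{-j}}$ thus satisfies the claim when $S\ge\delta/2$. When $S<\delta/2$, the claim follows from $D_\phi\ge0$. ∎

The trigger for convex costs is a pointwise version of the accuracy certificates of [5]. With $\lambda$ ranging over probability vectors on the memory, define
$$\Gamma(y)=\min_\lambda\Big\{\sum_i\lambda_i\langle g_i,y_i-y\rangle+\Big\|\sum_i\lambda_iy_i-y\Big\|_\infty\Big\}. \tag{6}$$
We set $\Gamma=\infty$ for an empty memory. By the minimax theorem,
$$\Gamma(y)=\max_{\|b\|_1\le1}\min_i\langle g_i-b,y_i-y\rangle. \tag{7}$$

**Proposition 3.5 (Trigger for Convex Costs):** *For $\mathcal C$, trust $y$ if $\Gamma(y)\le\delta$, and use the weight $w=\sum_i\lambda_ig_i$ given by a minimizer in (6). This trigger has accuracy $\delta$ and length $O(\delta^{-(m+1)/2}\log^{(m-1)/2}(1/\delta))$.*

*Proof:* By convexity, Jensen's inequality and the Lipschitz bound,
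$$c(y')\ge\sum_i\lambda_i\big(c(y_i)+\langle g_i,y'-y_i\rangle\big)\ge c(y)+\langle w,y'-y\rangle-\Gamma(y).$$
This proves the accuracy.

If $y_k$ is untrusted when queried, (7) gives $b_k$ with $\|b_k\|_1\le1$ such that
$$S(y_i,y_k)\ge\langle b_k-g_k,y_i-y_k\rangle+\delta\qquad\text{for all }i<k .$$
By Lemma 3.4, condition (3) holds with $v_k=(b_k-g_k)/K$, $\rho=2/K$ and $\alpha=\delta/(2K)$. For small $\delta$ we have $\sqrt\alpha\le\rho$. Lemma 3.3 bounds the length by $O(K^{(m-1)/2}\delta^{-(m+1)/2})$. ∎

For quasiconvex costs we use only the normalized answers $u_i=g_i/\|g_i\|_1$. Quasiconvexity gives
$$c(y')\le c(y_i)\ \Longrightarrow\ \langle u_i,y'-y_i\rangle\le0. \tag{8}$$
Since $u_i\ne0$ and $c$ is continuous, it follows that
$$\langle u_i,y'-y_i\rangle\ge0\ \Longrightarrow\ c(y')\ge c(y_i). \tag{9}$$
Applying (9) at $y'+\langle u_i,y_i-y'\rangle_+\mathbf 1$ and using the Lipschitz bound shows that $u_i$ is 0-valid at $y_i$.

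In the spirit of Varian's revealed-preferred sets [9], associate with each stored outcome the polytope
$$H_j=\operatorname{conv}\{y_i:\langle u_i,y_i-y_j\rangle\le\delta\}.$$

**Proposition 3.6 (Trigger for Quasiconvex Costs):** *For $\mathcal Q$, trust $y$ if some $j$ satisfies*
$$\operatorname{dist}_\infty(y,H_j)\le\delta\quad\text{and}\quad\langle u_j,y_j-y\rangle\le\delta,$$
*and use the weight $u_j$. This trigger has accuracy $3\delta$ and length $O(\delta^{-(3m+2)/4})$.*

*Proof:* By 0-validity, each point generating $H_j$ has cost at most $c(y_j)+\delta$. Quasiconvexity extends this bound to $H_j$, so $c(y)\le c(y_j)+2\delta$. Also,
$$c(y_j)\le c(y')+\langle u_j,y_j-y'\rangle_+\le c(y')+\delta+\langle u_j,y-y'\rangle_+ .$$
This proves the accuracy. To bound the length, we divide a finite sequence of untrusted queries into groups.

*Number of groups.* Let $\nu_i=g_i/\|g_i\|$ and $\eta=\delta/136$. Consider the caps
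$$B_i=\{y_i+v:\|v\|\le1,\ \langle\nu_i,v\rangle\ge1-\eta\}.$$
They lie in $[-1,2]^m$, and each has volume $\gtrsim\eta^{(m+1)/2}$.

Suppose that $B_i$ and $B_j$ share a point $y_i+v=y_j+v'$, and label them so that $c(y_j)\le c(y_i)$. By (8),
$$1\ge\langle\nu_i,v'\rangle=\langle\nu_i,v\rangle+\langle\nu_i,y_i-y_j\rangle\ge1-\eta .$$
Thus $0\le\langle\nu_i,y_i-y_j\rangle\le\eta$. Moreover, $\|v-\nu_i\|$, $\|v'-\nu_i\|$ and $\|v'-\nu_j\|$ are all at most $\sqrt{2\eta}$. For either labeling, we obtain
$$\|y_i-y_j\|\le\sqrt{8\eta},\qquad\|\nu_i-\nu_j\|\le\sqrt{8\eta},\qquad|\langle\nu_j,y_i-y_j\rangle|\le9\eta .$$

Choose a maximal family of disjoint caps, and assign each query to a member that meets its cap. This gives $O(\delta^{-(m+1)/2})$ groups. If $i$ and $j$ are assigned to $B_l$, then $\|y_i-y_j\|\le2\sqrt{8\eta}\le\sqrt\delta/2$, and
$$|\langle u_i,y_i-y_j\rangle|\le|\langle\nu_l,y_i-y_j\rangle|+\|\nu_i-\nu_l\|\,\|y_i-y_j\|\le18\eta+16\eta=\delta/4. \tag{10}$$

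*Size of a group.* Let $j$ be the first member of a group and $k$ a later one. When $y_k$ is queried, (10) shows that $H_j$ contains all earlier members and that $\langle u_j,y_j-y_k\rangle\le\delta$. Since $y_k$ is untrusted, its $\|\cdot\|_\infty$-distance from the convex hull of the earlier members exceeds $\delta$.

Project the group along $\mathbf 1$ onto the hyperplane $\langle u_j,y-y_j\rangle=0$. Each point moves by at most $\delta/4$ in $\|\cdot\|_\infty$. The projected points lie in an $(m-1)$-dimensional ball of radius $\sqrt\delta$, and each is at Euclidean distance at least $\delta/2$ from the convex hull of its predecessors.

Rescale by $\delta^{-1/2}$ and take unit separating vectors $v_k$. Lemma 3.3 applies with $\phi=0$, $d=m-1$, $\rho=1$ and $\alpha=\sqrt\delta/2$. The group therefore has $O(\delta^{-m/4})$ members. Multiplying by the number of groups proves the result. ∎

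Combining Proposition 3.1 with Propositions 3.2, 3.5 and 3.6 gives the upper bounds of Theorem 2.1. The length bounds hold however the untrusted outcomes are chosen. In particular, these triggers cannot exhibit Zeno behavior along any trajectory.

## IV. Lower Bounds on Human Involvement

This section shows that no policy achieves smaller exponents. All tasks used are segments in $\mathcal Y$, meaning that $X$ is an interval and $f$ is affine.

**Lemma 4.1 (Forcing a Query):** *Let $I_1,\dots,I_T$ be segments and let $c_0,\dots,c_T\in\mathcal F$. Suppose that, for each $t\ge1$,*

1. *$\nabla c_t=\nabla c_0$ on $I_1\cup\dots\cup I_{t-1}$;*
2. *no point of $I_t$ is $\epsilon$-optimal on $I_t$ for both $c_0$ and $c_t$.*

*Consider a policy that, for every cost in $\mathcal F$, succeeds on each of these tasks with probability at least $2/3$. Under $c_0$, it makes at least $T/3$ queries in expectation.*

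*Proof:* Run the policy under $c_0$ and $c_t$ with the same random seed. The runs agree on all tasks before task $t$. If no query is made during task $t$, they deliver the same state, and at least one run fails. Hence this event has probability at most $2/3$. Sum over $t$. ∎

**Proposition 4.2 (Lower Bound for Smooth Costs):** *For $\mathcal S$, the hypotheses of Lemma 4.1 hold with $T\gtrsim\epsilon^{-m/2}$.*

*Proof:* Let $c_0(y)=\frac1{4m}\sum_lH(y_l)$, where $H'(s)=1+\min\{s_+,1\}$. Its gradient has entries in $[\frac1{4m},\frac1{2m}]$, and its Hessian is $I_m/(4m)$ inside $\mathcal Y$.

Choose $T\gtrsim r^{-m}$ disjoint balls of radius $r$ in $\mathcal Y$, with centers $q_t$. Choose unit vectors $d_t\perp\nabla c_0(q_t)$, and let $I_t=\{q_t+sd_t:|s|\le r/2\}$. Fix a smooth function $\chi$ that is supported in the open unit ball and equals 1 on the ball of radius $1/2$. Set
$$c_t(y)=c_0(y)+\kappa r\langle d_t,y-q_t\rangle\,\chi((y-q_t)/r).$$
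The perturbation has gradient $O(\kappa r)$ and Hessian $O(\kappa)$. Thus $c_t\in\mathcal S$ for a sufficiently small $\kappa=\kappa(m)\le1/(8m)$, and condition 1 holds.

On $I_t$, the two costs equal $s^2/(8m)$ and $(s+4m\kappa r)^2/(8m)$, up to constants. Condition 2 holds for $r=\sqrt{8m\epsilon}/(m\kappa)$. ∎

The other two bounds use a slowly advancing front. For $1\le d\le m$ and small $\beta>0$, consider the pairs
$$q=(a,\ j\beta-\|a\|^2),\qquad v=(2a,1),$$
where $a\in\sqrt\beta\,\mathbb Z^{d-1}$ satisfies $a\le0$ and $\|a\|\le1/4$, and $j$ is an integer with $0\le j\beta\le1/4$. List them by nondecreasing $j$. For an earlier point $q'$,
$$\langle v,q'-q\rangle=(j'-j)\beta-\|a'-a\|^2\le-\beta .$$
We thus have $\gtrsim\beta^{-(d+1)/2}$ pairs satisfying
$$\|q_t\|\le\tfrac25,\qquad v_t\in[-\tfrac12,0]^{d-1}\times\{1\},\qquad\langle v_t,q_i-q_t\rangle\le-\beta\quad(i<t). \tag{11}$$

**Proposition 4.3 (Lower Bound for Convex Costs):** *For $\mathcal C$, the hypotheses of Lemma 4.1 hold with $T\gtrsim\epsilon^{-(m+1)/2}$ and a linear $c_0$.*

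*Proof:* Use (11) with $d=m$ and $\beta=45m\epsilon$. Put $p_t=\frac12\mathbf 1+q_t$ and
$$I_t=\{p_t+s(2\mathbf e_m-3\mathbf e_1):|s|\le\beta/15\}.$$
Let $\psi$ be convex and continuously differentiable, with $\psi=0$ on $(-\infty,-2\beta/3]$ and $\psi'=1$ on $[-\beta/3,\infty)$. Define
$$c_0(y)=\frac{\langle\mathbf 1,y\rangle}{2m},\qquad c_t(y)=c_0(y)+\frac{\psi(\langle v_t,y-p_t\rangle)}{2m}.$$
All gradient entries lie in $[\frac1{4m},\frac1m]$, so these costs belong to $\mathcal C$.

On earlier segments, the argument of $\psi$ is at most $-2\beta/3$, which gives condition 1. On $I_t$, it is at least $-\beta/3$. There, as functions of $s$, the cost $c_0$ has slope $-1/(2m)$ and $c_t$ has slope at least $1/(2m)$. Since $\beta/15=3m\epsilon$, an $\epsilon$-optimal point must have $s>0$ for $c_0$ and $s<0$ for $c_t$. ∎

The robot must therefore keep asking even a human whose answers never change. Cost values would not help, since $c_t=c_0$ on all earlier tasks.

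For quasiconvex costs, we place a separate front in each of many small patches on each of many indifference surfaces. To assemble the costs, we need a smooth maximum that preserves quasiconvexity.

**Lemma 4.4 (Smooth Maximum):** *Let $\gamma>0$. Let $(a_j,\theta_j)$ be finitely many pairs, where $a_j$ is affine with nonnegative gradient of unit 1-norm, and $\theta_j:\mathbb R\to\mathbb R$ is continuously differentiable with $\theta_j'\ge1$. There is $c\in\mathcal Q$ with the following property. If*
$$a_j(y)=\theta_j(z)\quad\text{and}\quad a_i(y)<\theta_i(z)-\gamma/10\quad\text{for all }i\ne j,$$
*then $c=\theta_j^{-1}\circ a_j$ near $y$.*

*Proof:* Let $\omega(s)=(1+10s/\gamma)_+^2$ and $G(y,z)=\sum_j\omega(a_j(y)-\theta_j(z))$. As $z$ increases, $G$ decreases from $\infty$ to 0, and $\partial_zG<0$ wherever $G>0$. Hence $G(y,c(y))=1$ defines a continuously differentiable function $c$. Its sublevel sets $\{G(\cdot,z)\le1\}$ are convex.

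Writing $\omega_j'$ for the derivative of $\omega$ in the $j$th term, we have
$$\nabla c=\frac{\sum_j\omega_j'\nabla a_j}{\sum_j\omega_j'\theta_j'(c)}\in W\setminus\{0\}.$$
The last claim holds because $\omega(0)=1$ and $\omega$ vanishes on $(-\infty,-\gamma/10]$. ∎

**Proposition 4.5 (Lower Bound for Quasiconvex Costs):** *For $\mathcal Q$, the hypotheses of Lemma 4.1 hold with $T\gtrsim\epsilon^{-(3m+2)/4}$.*

*Proof:* Use the affine coordinates
$$\xi_l=\frac{y_l-y_m}{2m^2}\quad(l<m),\qquad\zeta=\frac1m\sum_ly_l-\frac12 .$$
If $\|b\|_\infty\le2$, the gradient of $\zeta+\langle b,\xi\rangle$ with respect to $y$ is positive and has unit 1-norm. Fix $r_0=r_0(m)\le1/4$ such that the region $\|\xi\|\le r_0$, $|\zeta|\le r_0$ lies in $\mathcal Y$. Let $\gamma=30\epsilon$.

*The base cost.* For each $p\in4\sqrt\gamma\,\mathbb Z^{m-1}$ with $\|p\|\le r_0/2$, define the affine function
$$\ell_p=\zeta+\|\xi\|^2-\|\xi-p\|^2 .$$
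The lattice spacing gives
$$\|\xi-p\|\le\sqrt\gamma\ \Longrightarrow\ \ell_{p'}\le\ell_p-8\gamma\quad\text{for all }p'\ne p. \tag{12}$$
Let $c_0$ be given by Lemma 4.4 for the pairs $(\ell_p,\mathrm{id})$. Then $c_0=\ell_p$ near every point with $\|\xi-p\|\le\sqrt\gamma$.

*The tasks.* Take (11) with $d=m-1$ and $\beta=\sqrt\gamma$, and multiply its points by $\sqrt\gamma$. The resulting front has $\gtrsim\gamma^{-m/4}$ pairs $(q,v)$. They satisfy $\|q\|\le\frac25\sqrt\gamma$, and $\langle v,q'-q\rangle\le-\gamma$ for every earlier $q'$.

For each integer $k$ with $0\le k\gamma\le r_0/2$, each lattice point $p$, and each $q$, form the segment
$$\xi=p+q+2s\,\mathbf e_{m-1},\qquad\ell_p=k\gamma-s,\qquad|s|\le\gamma/20 .$$
For small $\gamma$, it lies in $\mathcal Y$ and satisfies $\|\xi-p\|\le\sqrt\gamma$. Order the segments by nonincreasing $k$ and, for fixed $(k,p)$, in the order of the front. Their number is
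$$T\gtrsim\gamma^{-1}\cdot\gamma^{-(m-1)/2}\cdot\gamma^{-m/4}=\gamma^{-(3m+2)/4}.$$

*The alternative costs.* Fix a task $t=(k,p,q)$, with associated vector $v$, and put
$$a=\ell_p+\langle v,\xi-p-q\rangle+\gamma/2 .$$
Choose a continuously differentiable $\theta$ with $\theta'\ge1$ such that
$$\theta(z)=z\ \text{ for }z\le(k+0.6)\gamma,\qquad\theta(z)>\max_{\mathcal Y}a+\gamma\ \text{ for }z\ge(k+0.9)\gamma .$$
Let $c_t$ be given by Lemma 4.4 for the pairs
$$(\ell_p,\mathrm{id}),\qquad(a,\theta),\qquad(\ell_{p'}+\gamma,\mathrm{id})\quad(p'\ne p).$$

There are three kinds of earlier segments. In each case, (12) gives the inequality required in Lemma 4.4 for the other lattice terms.

- On an earlier segment with the same $(k,p)$, we have $a\le\ell_p-0.4\gamma$ and $\theta(\ell_p)=\ell_p$. Thus $c_t=\ell_p$ nearby.
- On a segment with indices $(k',p)$ and $k'>k$, we have $\ell_p\ge(k+0.95)\gamma$. Thus $\theta(\ell_p)>a+\gamma$, and $c_t=\ell_p$ nearby.
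- On a segment with indices $(k',p')$, where $p'\ne p$ and $k'\ge k$, we have $\ell_{p'}+\gamma\ge(k+0.95)\gamma$. Thus $c_t=\ell_{p'}+\gamma$ nearby.

In all three cases $\nabla c_t=\nabla c_0$, which is condition 1.

On $I_t$ itself, $a=(k+\frac12)\gamma+s$. Hence $\ell_p+0.4\gamma\le a\le(k+0.55)\gamma$, and $c_t=a$ there. So $c_t$ has slope 1 in $s$, whereas $c_0$ has slope $-1$. Since $\gamma/20>\epsilon$, condition 2 follows. ∎

Lemma 4.1 and Propositions 4.2, 4.3 and 4.5 complete the proof of Theorem 2.1.

## V. Comparison with Other Forms of Interaction

We now relax, one at a time, the two features of the model singled out in the introduction. First, suppose that the human can evaluate hypothetical outcomes.

**Proposition 5.1 (Hypothetical Outcomes):** *Let $c\in\mathcal C$, and allow gradient queries anywhere in $\mathbb R^m$. After $O(\epsilon^{-m/2}\log(1/\epsilon))$ queries, the robot can solve every task $\epsilon$-optimally without asking again.*

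*Proof:* We use Minty's parametrization of the graph of $\nabla c$ [17]. For each $z\in\sqrt\delta\,\mathbb Z^m\cap[-2,3]^m$, let $y_z$ minimize $c(y)+\frac12\|y-z\|^2$. Then $g_z=\nabla c(y_z)=z-y_z$, so $\|y_z-z\|\le1$.

Suppose first that the memory contains all pairs $(y_z,g_z)$. Given $y\in\mathcal Y$ and $\|b\|_1\le1$, the grid point $z$ nearest to $y+b$ satisfies
$$\langle g_z-b,y_z-y\rangle\le\tfrac14\|z-y-b\|^2\le m\delta/16 .$$
By (7), $\Gamma\le m\delta/16$ throughout $\mathcal Y$.

The ellipsoid method with certificates [5] minimizes an $O(1)$-Lipschitz convex function on a unit ball to accuracy $\eta$, using $O(\log(1/\eta))$ gradients and no values. Taking $\eta=\delta^2/2$ and using strong convexity, we obtain $\tilde y_z$ within $\delta$ of $y_z$. The projection of $z-\tilde y_z$ onto $W$ is then within $\delta$ of $g_z$.

For every $\lambda$, these approximations change both the expression in (6) and the associated weight by $O(\delta)$. The robot therefore knows an $O(\delta)$-valid weight at every outcome. Apply Proposition 3.1 with all outcomes trusted and $\delta\asymp\epsilon$. ∎

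Second, suppose that the human watches every task. Whenever the robot proposes a state that is not $\epsilon$-optimal, she objects and gives her gradient at its outcome, and the robot tries again.

**Proposition 5.2 (Attentive Human):** *There are policies that make no queries and receive $O(\epsilon^{-m/2})$ objections in total for $\mathcal C$, and $O(\epsilon^{-(m+1)/2})$ for $\mathcal Q$.*

*Proof:* Normalize $c(0)=0$. By [13], the restrictions of $\mathcal C$ to $\mathcal Y$ have a uniform $\delta$-net of log-cardinality $O(\delta^{-m/2})$. The same reference gives a Hausdorff $\delta$-net of log-cardinality $O(\delta^{-(m-1)/2})$ for the closed convex subsets of $\mathcal Y$.

Two costs in $\mathcal Q$ differ by at most $2\delta$ on $\mathcal Y$ if their sublevel sets in $\mathcal Y$, at the levels $\delta,2\delta,\dots,\lceil1/\delta\rceil\delta$, are within Hausdorff distance $\delta$. Thus each class has an $\epsilon/2$-net $\mathcal H$, consisting of members of the class, with $\log|\mathcal H|$ bounded by the claimed order.

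We combine halving [18] with a centerpoint. For each surviving $h\in\mathcal H$, let $x_h$ minimize $h\circ f$. By the centerpoint theorem [19], there is a convex combination $\bar y$ of the points $f(x_h)$ such that every closed halfspace containing $\bar y$ contains at least a fraction $1/(m+1)$ of them. Propose the same convex combination $\bar x$ of the states $x_h$. Then $f(\bar x)\le\bar y$.

After an objection with gradient $g\ge0$, discard every $h$ with $\langle g,f(x_h)-f(\bar x)\rangle\ge0$. This removes at least a fraction $1/(m+1)$ of the survivors. By (9), none of the discarded states $x_h$ is $\epsilon$-optimal, so a member of $\mathcal H$ within $\epsilon/2$ of $c$ always survives. There are therefore at most $(m+1)\log|\mathcal H|$ objections. ∎

Comparing with Theorem 2.1, releasing the human from watching multiplies the worst-case number of her answers by at least a factor of order $\epsilon^{-1/2}$ for convex costs, and $\epsilon^{-m/4}$ for quasiconvex costs.

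## VI. Conclusions

For a fixed tolerance, a fixed cost in the classes studied, and exact answers, an interactive robot can solve an unlimited sequence of convex tasks with finitely many queries. We have identified the optimal exponent of that number for smooth convex, convex and quasiconvex costs.

Several questions remain open. We do not know whether the logarithmic factor for convex costs is necessary, and we have not optimized the dependence of the constants on $m$. The triggers can be evaluated by distance tests or linear programs, but we have not bounded the computation needed to solve (2). Noisy answers and preferences that change over time are outside our model.
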